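# SHARP BOUNDS ON THE COST OF FINDING THE SPARSEST SOLUTION OF A Z-MATRIX LINEAR COMPLEMENTARITY PROBLEM FROM THE COLUMNS OF ITS SUPPORT

Claude

*Autonomous unpublished manuscript*

**Abstract:** If the sparsest solution of a feasible linear complementarity problem with a Z-matrix of order $n$ has $\mu$ nonzero entries, then only the corresponding $\mu$ columns of the matrix affect it. We ask how much arithmetic is needed to find it exactly without reading off-diagonal entries of the other columns. Counting multiplications, divisions and comparisons in algebraic computation trees, we prove that the optimal deterministic worst-case cost is $n\mu^2/4-\mu^3/6+O(n\mu^{1.91})$. As $\mu\to\infty$, the optimal randomized cost is asymptotically half of this. In particular, the cost is cubic when $\mu$ is proportional to $n$, whatever the exponent of matrix multiplication. For $\mu\to\infty$ and $\mu=o(n)$, the deterministic bound $\Omega(n\mu^2)$ persists if $\varepsilon n\mu$ further entries may be read, for every fixed $\varepsilon<1$. With $n\mu$ further entries, $O(n^2\mu^{0.91})$ operations suffice, so the constant 1 cannot be increased. The lower bounds use no complexity hypothesis. They are proved for nonsymmetric M-matrices with rational entries of unrestricted length.

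**Key words:** *linear complementarity problem, Z-matrix, sparse solution, algebraic computation tree, lower bound*

**Mathematics Subject Classification:** *90C33, 68Q17, 65Y20*

## 1 Introduction

For $A\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, the linear complementarity problem LCP$(A,q)$ asks for $x\in\mathbb R^n$ with

$$x\ge0,\qquad Ax+q\ge0,\qquad x^\top(Ax+q)=0 .$$

A vector satisfying the two inequalities is called feasible. If $A$ is a Z-matrix and a feasible vector exists, then there is a least feasible vector $x^*$, and it solves the problem [8]. It is therefore a sparsest solution. Let $\mu$ be an upper bound on the number of its nonzero entries.

Chandrasekaran's method [5] finds $x^*$ by repeatedly solving a principal subsystem and adding indices with negative residual. Li, Huang and Dai [16] organized this process as a single Gaussian elimination. They gave its complexity as $O(\mu^3)$ and concluded that the cost is governed by the sparsity rather than by the dimension. That count covers the subsystems, but not the residuals needed to select the next index. Evaluating these directly can take about $n\mu^2/2$ multiplications when $\mu=o(n)$.

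The same term occurs in the exact method of Martínez-Rubio, Wirth and Pokutta [17] for symmetric positive definite M-matrices. Its cost is $O(\mu^3+\mu\,\mathrm{vol})$, where $\mathrm{vol}\le n\mu$ counts the nonzeros in the columns of the support. For PageRank problems on undirected graphs, faster approximate methods have since been found; see Cui, Wei and Yang [9], who also discuss the gap between entries read and running time. Gast, Gaujal and Khun [13] used delayed updates and fast matrix multiplication to make a related adaptive elimination, for Gittins and Whittle indices, subcubic. Their method works with the whole matrix.

The method of [16] never reads an off-diagonal entry outside the columns of the support. We call such an algorithm *local*. It reads $O(n\mu)$ numbers, yet performs on the order of $n\mu^2$ operations. **How much arithmetic does a local algorithm really need?** We know of no earlier lower bound for this question beyond the cost of reading the data and solving the final subsystem. The answer is

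$$\Phi=\Phi(n,\mu):=\frac12\sum_{t=1}^{\mu-1}t(n-t)=\frac{\mu(\mu-1)(3n-2\mu+1)}{12}=\frac{n\mu^2}{4}-\frac{\mu^3}{6}+O(n\mu).$$

We work in exact arithmetic and count multiplications, divisions and comparisons. Our results are the following.

(i) The optimal worst-case cost of a deterministic local algorithm lies between $\Phi$ and $\Phi+O(n\mu^{1.91})$ for all $1\le\mu\le n$ (Theorems 3.2 and 5.1). For $\mu=n$ it is $(1/12+o(1))n^3$.

(ii) As $\mu\to\infty$, randomized local algorithms have a sharp threshold at $\Phi/2$. For fixed $\delta>0$, the best worst-case success probability tends to 1 at cost $(1+\delta)\Phi/2$ and to 0 at cost $(1-\delta)\Phi/2$ (Corollary 5.6).

(iii) If $\mu\to\infty$ and $\mu=o(n)$, a deterministic algorithm that reads at most $\varepsilon n\mu$ further entries, with $\varepsilon<1$ fixed, still has cost $\Omega(n\mu^2)$ (Corollary 5.2). For $\varepsilon=1$ and $\mu\ge n^{0.92}$ this fails (Theorem 3.3). Thus reading entries that have no influence on the solution provably saves arithmetic.

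The upper bounds combine delayed updates, as in [13], with Strassen's algorithm [20] and Winograd's inner product identity [21]. The lower bounds rest on the parameter count of Motzkin [18] and Winograd [22]; see [2, Chapter 5], and [3] for decision problems. Rabin [19] bounded the number of tests needed to verify a system of inequalities. Dominant monomials in infinitesimals were used for decision trees in [14], and infinitesimal adversary inputs in [11].

The closest lower bounds known to us concern dynamic and online matrix–vector multiplication [7, 12] and the verification of matrix products [6]. A gap between one-sided and two-sided access to a matrix also appears, in an oracle model for linear systems, in [10]. These results do not apply directly here. Our instance is static, its residuals only decrease, and the algorithm need only locate a negative residual without computing the others. We construct instances in which each new column cancels the remaining residuals almost exactly, so that the search for a negative one must start again at full cost.

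Section 2 fixes the notation and the model. Section 3 gives the algorithms. Section 4 constructs the hard instances, Section 5 derives the lower bounds, and Section 6 discusses their scope.

## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$, $S^c=[n]\setminus S$ and $[a]_+=\max\{a,0\}$. Subvectors and submatrices are denoted by $x_S$ and $A_{TS}$, and $N_i$ is the row of a matrix $N$ with index $i$.

**Definition 2.1** ([8])**.** A *Z-matrix* is a square matrix with no positive entry off the diagonal. It is a *nonsingular M-matrix* if it also has a nonnegative inverse.

Let $\mathcal Z(n,\mu)$ be the set of feasible instances $(A,q)$ in which $A$ is a Z-matrix of order $n$ and $x^*$ has at most $\mu$ nonzero entries. If $A_{SS}$ is invertible, put

$$x^S_S=-A_{SS}^{-1}q_S,\qquad x^S_{S^c}=0,\qquad w^S=Ax^S+q,\qquad N^S=-A_{S^cS}A_{SS}^{-1}.$$

Then $w^S_S=0$ and $w^S_{S^c}=q_{S^c}+N^Sq_S$. We call $S$ *admissible* if $A_{SS}^{-1}\ge0$ and $x^S_S>0$. The empty set is admissible. The following lemma is the classical basis of Chandrasekaran's method. Its proof is valid over any ordered field.

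**Lemma 2.2.** *Let $A$ be a Z-matrix and let $S$ be admissible. Write $x,w,N$ for $x^S,w^S,N^S$.*

(i) *Every feasible $z$ satisfies $z\ge x$. In particular, if $w\ge0$, then $x$ is the least solution.*

(ii) *Let $w_p<0$, $v=-A_{Sp}$ and $\sigma=a_{pp}-N_pv$. If the instance is feasible, then $\sigma>0$. If $\sigma>0$, then $S'=S\cup\{p\}$ is admissible, and $x'=x^{S'}$, $w'=w^{S'}$ satisfy*

$$x'_p=-\frac{w_p}{\sigma},\qquad x'_S=x_S+x'_pA_{SS}^{-1}v,\qquad w'_i=w_i+x'_p(a_{ip}-N_iv)\quad(i\notin S').\tag{2.1}$$

*Proof.* (i) We have $A_{SS}z_S\ge-q_S-A_{SS^c}z_{S^c}\ge-q_S$. Multiply by $A_{SS}^{-1}\ge0$.

(ii) Note that $N\ge0$ and $v\ge0$. For feasible $z$,

$$0\le(Az+q)_p+N_p(Az+q)_S=w_p+\sum_{j\notin S}(a_{pj}+N_pA_{Sj})z_j\le w_p+\sigma z_p,$$

which forces $\sigma>0$. If $\sigma>0$, block elimination gives (2.1) and

$$A_{S'S'}^{-1}=\begin{pmatrix}A_{SS}^{-1}+A_{SS}^{-1}vN_p/\sigma&A_{SS}^{-1}v/\sigma\\ N_p/\sigma&1/\sigma\end{pmatrix}\ge0 .\tag{2.2}$$

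By (2.1), $x'_{S'}>0$. ∎

Starting from $\emptyset$, the lemma shows that the support of $x^*$ is admissible. Hence $x^*$ does not change if the other columns are altered, provided that $A$ remains a Z-matrix.

We use algebraic computation trees [1, 2], with the reading of input entries made explicit.

**Definition 2.3.** A *deterministic algorithm* for order $n$ is a finite rooted tree. Each internal node does one of the following:

- it reads an entry of $A$ or $q$;
- it loads a real constant;
- it applies one of $+,-,\times,/$ to two earlier values;
- it tests an earlier value and branches on whether that value is negative, zero or positive.

Each leaf outputs $n$ earlier values. The *run* on an instance is the path followed. A division by zero ends the run without output. The algorithm *solves* the instance if it outputs $x^*$. The *cost* of a run is its number of multiplications, divisions and tests. A *randomized algorithm* is a probability distribution on finitely many trees.

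All other work is free, so our lower bounds also apply to the total number of operations.

**Definition 2.4.** A read of $a_{ij}$ is *superfluous* if $i\ne j$ and $x_j^*=0$. For integers $K,k\ge0$, a tree is *$(K,k)$-local* if, on every instance in $\mathcal Z(n,\mu)$, at most $K$ columns receive more than $k$ superfluous reads. A randomized algorithm is $(K,k)$-local if all its trees are. *Local* means $(0,0)$-local.

To *adjoin an infinitesimal* $\xi$ to an ordered field $F$ is to order the rational function field $F(\xi)$ so that $\xi$ is positive and smaller than every positive element of $F$. Suppose that $\xi_1,\dots,\xi_s$ are adjoined successively. The *dominant monomial* of a nonzero polynomial in them is found by minimizing the exponent of $\xi_s$, then that of $\xi_{s-1}$, and so on. The polynomial has the sign of the coefficient of this monomial.

**Lemma 2.5.** *Let $F$ arise from $\mathbb R$ by adjoining finitely many infinitesimals. Given finitely many elements of $F$, one can substitute positive rational numbers for the infinitesimals so that these elements remain defined and keep their signs.*

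*Proof.* It suffices to treat nonzero polynomials. By induction, choose $\xi_1,\dots,\xi_{s-1}$ so that the lowest nonzero coefficient of each polynomial with respect to $\xi_s$ keeps its sign. Then take $\xi_s$ small enough. ∎

## 3 A Local Method Based on Delayed Elimination

We split the current admissible set as $S=C\cup D$. The indices in $C$ have been eliminated from all rows, while the few indices in $D$ are pending.

**Algorithm 3.1.** (Delayed elimination)

(S0) Read $q$. Set $C:=\emptyset$ and $D:=\emptyset$. Throughout, $N$ stands for $N^C$.

(S1) Solve $(A_{DD}+N_DA_{CD})y=-(q_D+N_Dq_C)$, and set $u:=q_C+A_{CD}y$.

(S2) Go through the indices $i\notin C\cup D$ and evaluate
$$w_i:=q_i+N_iu+A_{iD}y,$$
stopping at the first index $p$ with $w_p<0$. If there is none, output $x$ with $x_C=-A_{CC}^{-1}u$, $x_D=y$ and zeros elsewhere.

(S3) Read column $p$ and add $p$ to $D$. If $|D|\ge|C\cup D|^{0.9}$, *rebuild*: set $C:=C\cup D$ and $D:=\emptyset$, and recompute $A_{CC}^{-1}$ and $N$ by Strassen's algorithms. Return to (S1).

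To evaluate $N_iu$, number the elements of $C$ consecutively, put $l=\lfloor|C|/2\rfloor$, and use Winograd's identity

$$\sum_{j=1}^{2l}N_{ij}u_j=\sum_{j=1}^{l}(N_{i,2j-1}+u_{2j})(N_{i,2j}+u_{2j-1})-\sum_{j=1}^{l}N_{i,2j-1}N_{i,2j}-\sum_{j=1}^{l}u_{2j-1}u_{2j}.\tag{3.1}$$

The second sum on the right is computed for every row at each rebuild. The third is computed once in (S1). In the *randomized version*, each execution of (S2) uses a new uniformly random order.

Let $\rho_1,\dots,\rho_{\mu-1}$ be independent, with $\rho_t$ uniform on $[n-t]$, and define

$$X:=\frac12\sum_{t=1}^{\mu-1}t\rho_t .\qquad\text{Then}\qquad \mathbb EX=\frac\Phi2+\frac{\mu(\mu-1)}8,\qquad \operatorname{Var}X\le\frac{n^2\mu^3}{144}.\tag{3.2}$$

**Theorem 3.2.** *Algorithm 3.1 is local and solves every instance in $\mathcal Z(n,\mu)$ at cost at most $\Phi+O(n\mu^{1.91})$. The cost of its randomized version is stochastically at most $X+O(n\mu^{1.91})$.*

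*Proof.* Eliminating $x_C$ from $A_{SS}x_S=-q_S$ gives the system in (S1), and the numbers in (S2) are the residuals $w_i^S$. By Lemma 2.2, $S$ stays admissible and inside the support of $x^*$, and the output is $x^*$. In particular, the algorithm is local. In the order of insertion, the leading principal minors of $A_{CC}$ and of the matrix in (S1) are products of positive pivots $\sigma$. Hence Strassen's block inversion and the bordering formula (2.2) apply to them.

We have $|D|\le\mu^{0.9}$ in (S1) and (S2). Between rebuilds, the matrix in (S1) gains one row and one column per pass. Computing these, bordering the inverse, and computing $y$, $u$ and the last sum in (3.1) cost $O(\mu^{1.9})$ per pass, and $O(n\mu^{1.9})$ in total.

Let $\omega=\log_27<2.81$. A rebuild with $|C|=t$ costs $O(nt^{\omega-1})$. There are $O(2^{0.1j})$ rebuilds with $2^j\le t<2^{j+1}$. All rebuilds therefore cost $O(n\mu^{\omega-0.9})=O(n\mu^{1.91})$.

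By (3.1), evaluating and testing one residual with $|S|=t$ costs at most $t/2+\mu^{0.9}+2$. The last pass costs $O(n\mu)$. So if $m_t\le n-t$ residuals are evaluated in the nonfinal pass with $|S|=t$, the total cost is at most $\frac12\sum_{t<\mu}tm_t+O(n\mu^{1.91})$. This proves the first claim.

In the randomized version, $m_t$ is at most the position in the random order of the smallest index with negative residual. Conditionally on all earlier passes, this position is uniform on $[n-t]$. This proves the second claim. ∎

Including additions, Algorithm 3.1 performs $O(n\mu^2)$ operations. It does not need to know $\mu$. If the rows of the support may also be read, one more product can be prepared in advance.

**Theorem 3.3.** *There is a deterministic algorithm that solves every instance in $\mathcal Z(n,\mu)$ with at most $n\mu$ superfluous reads and $O(n^2\mu^{0.91})$ operations. If $A$ is known to be symmetric, no superfluous read is needed.*

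*Proof.* At each rebuild, also read the entries of $A_{CC^c}$ not yet read, and compute $H=NA_{CC^c}$ and $g=q_{C^c}+Nq_C$. For $|C|=t$ this takes $O(n^2t^{\omega-2})$ operations, hence $O(n^2\mu^{0.91})$ in total. In (S2), use $w_i=g_i+(A_{iD}+H_{iD})y$, which takes $O(\mu^{0.9})$ operations per row. The remaining work is then $O(n\mu^{1.91})$.

All additional reads lie in at most $\mu$ rows. For symmetric $A$, these rows are known from the columns already read. ∎

For $\mu\ge n^{0.92}$ this bound is $o(n\mu^2)$. We have not optimized the exponents in this section.

## 4 A Family of Hard Instances

### 4.1 The construction

Fix an integer $k\ge0$. We build instances $\mathcal I_1,\mathcal I_2,\dots$ over ordered fields $F_1\subset F_2\subset\cdots$, one column at a time. Stage $t$ depends on an index $p_t$ and on a set $Y_t\subseteq[n]\setminus\{p_t\}$ with $|Y_t|\le k$. The set $Y_t$ will record the entries of column $p_t$ that an algorithm has read too early. For local algorithms one may take $k=0$ throughout. Put

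$$S_t=\{p_1,\dots,p_t\},\qquad U_t=[n]\setminus(S_t\cup Y_t).$$

Let $F_0$ arise from $\mathbb R$ by adjoining infinitesimals $\xi_1,\dots,\xi_n$. Let $\mathcal J_0$ be the instance with $A=I$ and $q=(-\xi_1,\xi_2,\dots,\xi_n)^\top$. Take $p_1=1$ and $Y_1=\emptyset$.

Stage $t$ starts from an instance $\mathcal J_{t-1}$ over $F_{t-1}$ with the following property, which $\mathcal J_0$ has.

**(H)** The matrix is a Z-matrix with unit diagonal, and its columns outside $S_{t-1}$ are those of $I$. The set $S_{t-1}$ is admissible. Its residual is negative at $p_t$ and positive at every index outside $S_t$.

Write $S=S_{t-1}$ and $p=p_t$, and let $w=w^S$ and $N=N^S$ be computed in $\mathcal J_{t-1}$. Obtain $F_t$ from $F_{t-1}$ by adjoining first infinitesimals $v_j$ for $j\in S\setminus Y_t$, and then infinitesimals $e_i$ for $i\in U_t$, in increasing order of $i$. Put $v_j=0$ for $j\in S\cap Y_t$, and $v=(v_j)_{j\in S}$. For $i\notin S_t$ define

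$$h_i=-w_i/w_p>0,\qquad \lambda_i(v)=h_i-(N_i+h_iN_p)v .$$

The instance $\mathcal I_t$ is obtained from $\mathcal J_{t-1}$ by replacing column $p$ with

$$a_{pp}=1,\qquad a_{jp}=-v_j\ \ (j\in S),\qquad a_{ip}=e_i-\lambda_i(v)\ \ (i\in U_t),\qquad a_{ip}=0\ \ (i\in Y_t).\tag{4.1}$$

The entries $a_{ip}$ with $i\notin Y_t\cup\{p\}$ are the *new entries of stage $t$*. They are algebraically independent over $F_{t-1}$, since they are an invertible affine image of the new infinitesimals. All other entries of $\mathcal I_t$ lie in $F_{t-1}$.

For $r\in U_t$, let $\varphi_r$ be the field automorphism of $F_t$ that sends $e_r$ to $-e_r$ and fixes $F_{t-1}$ and the other new infinitesimals. It does not preserve the order. To continue the construction, choose any $p_{t+1}\in U_t$ and put $\mathcal J_t=\varphi_{p_{t+1}}(\mathcal I_t)$.

**Lemma 4.1.** *At every stage the following statements hold.*

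(i) *The matrix of $\mathcal I_t$ is a nonsingular M-matrix with unit diagonal. Its least solution is $x^{S_t}$, which has support $S_t$.*

(ii) *For every choice of $p_{t+1}\in U_t$, the instance $\mathcal J_t$ satisfies* (H) *for stage $t+1$.*

(iii) *In $\mathcal I_t$, and also in $\mathcal J_t$, the entries of $q$ together with the nonzero off-diagonal entries of $A$ are algebraically independent over $\mathbb R$.*

(iv) *If $t>k+1$, some coordinate of $x^{S_t}$ lies outside $F_{t-1}$.*

*Proof.* The element $h_i\in F_{t-1}$ is positive, while $\lambda_i(v)-h_i$ and $e_i$ are smaller in absolute value than every positive element of $F_{t-1}$. Thus $\lambda_i(v)>0$ and $\pm e_i-\lambda_i(v)<0$, so $\mathcal I_t$ and $\mathcal J_t$ have Z-matrices. Likewise $\sigma=1-N_pv>0$, so $S_t$ is admissible by Lemma 2.2.

In the notation of (2.1), we have $w_i=-h_iw_p=x'_ph_i(1-N_pv)$. Hence

$$w'_i=x'_p\bigl(\lambda_i(v)+a_{ip}\bigr)=\begin{cases}x'_pe_i,& i\in U_t,\\ x'_p\lambda_i(v),& i\in Y_t\setminus S.\end{cases}\tag{4.2}$$

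These residuals are positive, so $x^{S_t}$ is the least solution. With $S_t$ ordered first, $A$ is block lower triangular. Its inverse has the nonnegative blocks $A_{S_tS_t}^{-1}$, $0$, $N^{S_t}$ and $I$. This proves (i).

Applying $\varphi_r$ changes only the entry $a_{rp}$. By (4.2), it negates $w'_r$ and leaves the other residuals unchanged. This proves (ii).

Statement (iii) follows by induction, because the new entries are algebraically independent over $F_{t-1}$ and $\varphi_r$ is an automorphism over $\mathbb R$.

Finally, (2.1) gives $v=A_{SS}(x'_S-x^S_S)/x'_p$. If $t-1>k$, then $v$ has a coordinate outside $F_{t-1}$, and so does $x'$. This proves (iv). ∎

**Remark 4.2.** A tree can be run over $F_t$. Given finitely many trees, apply Lemma 2.5 to the following elements:

- the entries of $A$, $q$, $A^{-1}$, $x^{S_t}$ and $w^{S_t}$ in $\mathcal I_t$;
- all values computed in the runs on $\mathcal I_t$;
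- the coordinates of the differences between the outputs and $x^{S_t}$.

We obtain a rational instance whose matrix is a nonsingular M-matrix with unit diagonal and whose least solution has support $S_t$. Each tree has the same run on it as on $\mathcal I_t$, and solves it if and only if it solves $\mathcal I_t$. We may therefore treat $\mathcal I_t$ as a member of $\mathcal Z(n,\mu)$ whenever $t\le\mu$.

Regard $\lambda_i$ as an affine function of the variables $v_j$, $j\in S\setminus Y_t$, and let $\Lambda_i$ be the tuple of its coefficients. Its entries lie in $F_{t-1}$, and its length is

$$d:=1+|S\setminus Y_t|\ge t-k .$$

**Lemma 4.3.** *The field $\mathbb Q(\Lambda_i:i\in U_t)$ has transcendence degree at least $d|U_t|-kt$ over $\mathbb Q$.*

*Proof.* Work in $\mathcal J_{t-1}$, and let $G$ be the field generated over $\mathbb Q$ by the entries of $q_{S_t}$ and $A_{S_tS}$. The rows $(q_i,A_{iS})$, $i\in U_t$, have $t|U_t|$ entries in all. At most $kt$ of them vanish. By Lemma 4.1(iii), or directly if $t=1$, the others are algebraically independent over $G$.

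Both maps in

$$(q_i,A_{iS})\longmapsto(w_i,N_i)\longmapsto(h_i,N_i+h_iN_p)$$

are $G$-linear and invertible. So the $t|U_t|$ resulting elements have transcendence degree at least $t|U_t|-kt$ over $G$, and hence over $\mathbb Q$. Up to signs, the tuples $\Lambda_i$ are obtained by deleting $(t-d)|U_t|$ of these elements. ∎

### 4.2 The cost of detecting a sign

We say that $f\in F_t$ *detects* $r\in U_t$ if $f$ and $\varphi_r(f)$ have different signs. One element may detect many indices; the product of all the $e_i$ detects every one. The next lemma shows that, when such elements are written in terms of the new entries, about $d$ parameters are needed for each detected index.

**Lemma 4.4.** *Let $E\subseteq F_{t-1}$ be generated over $\mathbb Q$ by $\ell$ elements, and let $E'$ be generated over $E$ by the new entries of stage $t$. If $P$ is the set of indices detected by elements of $E'$, then $d|P|\le\ell+kt$.*

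*Proof.* Write $b_i=a_{ip}=e_i-\lambda_i(v)$ for $i\in U_t$. Subscripts such as $<r$ select indices from $U_t$. Fix $r\in P$ and put $E_r=E(\Lambda_i:i\in U_t,\ i>r)$. We claim that

$$\text{every entry of }\Lambda_r\text{ is algebraic over }E_r.\tag{4.3}$$

If a quotient detects $r$, then its numerator or its denominator does. So some polynomial $f\in E[v,b]$ detects $r$. Substitute $b_i=e_i-\lambda_i(v)$ for all $i>r$. This writes $f$ as a polynomial in $e_{>r}$ with coefficients in $E_r[v,b_{\le r}]$. Let $g\neq0$ be the coefficient of its dominant monomial.

The coefficients lie in $F_{t-1}(v,e_{\le r})$. This field is mapped onto itself by $\varphi_r$, and the $e_{>r}$ are adjoined after it. Hence $f$ has the sign of $g$, and $\varphi_r(f)$ has the sign of $\varphi_r(g)$. Thus $g$ detects $r$.

Now substitute $b_r=e_r-\lambda_r(v)$, and view $g$ as a polynomial in $e_r$ over $F_{t-1}(v,e_{<r})$. A nonzero constant term would determine the signs of both $g$ and $\varphi_r(g)$. Therefore

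$$g\bigl(v,b_{<r},-\lambda_r(v)\bigr)=0 .\tag{4.4}$$

The variables $v_j$, $j\in S\setminus Y_t$, and $b_{<r}$ are algebraically independent over $F_{t-1}$, so (4.4) is a polynomial identity in them.

Consider the points $v^\circ\in\mathbb Q^{d-1}$ for which $g(v^\circ,\cdot,\cdot)$ is not the zero polynomial. For each of them there is a rational $b^\circ$ such that $g(v^\circ,b^\circ,\cdot)$ is a nonzero univariate polynomial over $E_r$. By (4.4), it has the root $-\lambda_r(v^\circ)$. Hence $\lambda_r(v^\circ)$ is algebraic over $E_r$.

These points $v^\circ$ include all rational points outside the zero set of some nonzero polynomial, so $d$ of them are affinely independent. The coefficients of $\lambda_r$ are rational linear combinations of its values at these $d$ points. This proves (4.3).

Adjoin the tuples $\Lambda_i$ to $E$ in decreasing order of $i$. By (4.3), an index in $P$ does not raise the transcendence degree. Any other index raises it by at most $d$. Lemma 4.3 now gives

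$$d|U_t|-kt\le\ell+d\bigl(|U_t|-|P|\bigr).\qquad∎$$

Fix a tree, and let $R_t$ be its run on $\mathcal I_t$. A test on $R_t$ detects $r$ if the tested value does. Before the first read of a new entry of stage $t$, all values lie in $F_{t-1}$, so nothing is detected.

**Lemma 4.5.** *Consider a segment of $R_t$ that begins at the first read of a new entry of stage $t$. If its tests detect at least $\rho$ indices, then its cost is at least $\frac12\bigl((t-k)\rho-kt\bigr)$.*

*Proof.* Let $c$ be the cost of the segment. Constants, values computed earlier and entries that are not new all lie in $F_{t-1}$. Hence each value available in the segment can be written as $\gamma+L$. Here $\gamma\in F_{t-1}$, and $L$ is an integer linear combination of the new entries and of the results of the multiplications and divisions performed so far in the segment.

Fix such an expression for both operands of every multiplication and division in the segment, and for every tested value. Let $E$ be generated over $\mathbb Q$ by the at most $2c$ elements $\gamma$ that occur. By induction along the segment, all these operands, results and tested values lie in the field $E'$ of Lemma 4.4. Therefore $(t-k)\rho\le d\rho\le2c+kt$. ∎

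We next add up these costs over the stages. Order $U_t$ by the time of first detection on $R_t$, placing undetected indices last and breaking ties by index. Let $\rho_t$ be the position of $p_{t+1}$ in this order. The order itself does not depend on the choice of $p_{t+1}$.

**Lemma 4.6.** *Suppose that the construction is carried out up to stage $m$ and that the tree solves $\mathcal I_m$. Suppose also that, for every $1\le t<m$,*

$$R_t\text{ reads no entry }a_{i,p_{t+1}}\text{ with }i\notin Y_{t+1}\cup\{p_{t+1}\}.\tag{4.5}$$

*Then $R_m$ has cost at least $\frac12\sum_{k<t<m}\bigl[(t-k)\rho_t-kt\bigr]_+$.*

*Proof.* We may assume that $m>k+1$. By Lemma 4.1(iv), $R_m$ reads a new entry of stage $m$. By (4.5), $R_{m-1}$ does not read that position. So $R_{m-1}$ and $R_m$ are different paths.

Suppose that $R_t\ne R_{t+1}$ for some $t<m$, and put $\varphi=\varphi_{p_{t+1}}$. By (4.1) and (4.5), the instances $\mathcal I_{t+1}$ and $\varphi(\mathcal I_t)$ agree at every position read by $R_t$. As long as the two runs coincide, each value on $R_{t+1}$ is therefore the image under $\varphi$ of the corresponding value on $R_t$. In particular, a divisor vanishes on both runs or on neither.

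It follows that the runs separate exactly at the first test $\delta_t$ on $R_t$ that detects $p_{t+1}$. This test comes after the first read $\tau_t$ of a new entry of stage $t$. If $t>1$, then $\tau_t$ is not on $R_{t-1}$, by (4.5). So $R_{t-1}\ne R_t$, and these two runs separate before $\tau_t$.

By downward induction, the nodes

$$\tau_1,\ \delta_1,\ \tau_2,\ \delta_2,\ \dots,\ \tau_{m-1},\ \delta_{m-1}$$

occur on $R_m$ in this order. The segments from $\tau_t$ to $\delta_t$ are disjoint. The $t$-th of them is also a segment of $R_t$, where it detects at least $\rho_t$ indices. Apply Lemma 4.5 to each. ∎

## 5 Lower Bounds

By Remark 4.2, each lower bound in this section holds on a rational instance whose matrix is a nonsingular M-matrix with unit diagonal.

### 5.1 Deterministic algorithms

**Theorem 5.1.** *Let $1\le\mu\le n$. A deterministic $(K,k)$-local algorithm that solves all instances in $\mathcal Z(n,\mu)$ has worst-case cost on this set at least*

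$$\frac12\sum_{k<t<\mu}\bigl[(t-k)(n-t-k-K)-kt\bigr]_+\ \ge\ \Phi-kn\mu-\frac{K\mu^2}{4}.\tag{5.1}$$

*In particular, a local algorithm has worst-case cost at least $\Phi$.*

*Proof.* Let $m=\min\{\mu,n-k-K\}$. The terms with $t\ge m$ vanish, so for the first bound we may assume that $m\ge2$.

Suppose that $\mathcal I_t$ has been built, with $t<m$. Then $|U_t|\ge n-t-k\ge K+1$. On $R_t$, at most $K$ columns outside $S_t$ receive more than $k$ superfluous reads. Among the last $K+1$ indices in the order on $U_t$, choose as $p_{t+1}$ one whose column receives at most $k$. Let $Y_{t+1}$ be the set of rows in which these reads occur. Then (4.5) holds and $\rho_t\ge n-t-k-K$. Lemma 4.6 gives the first bound.

For $t>k$,

$$(t-k)(n-t-k-K)-kt\ge t(n-t)-kn-Kt-kt\ge t(n-t)-2kn-Kt .$$

For $t\le k$ the last expression is nonpositive. Summing over $1\le t<\mu$ gives the inequality in (5.1). ∎

With Theorem 3.2, this proves result (i) of the introduction. It also shows that, for $\mu\to\infty$ and $\mu=o(n)$, ordinary elimination with directly evaluated residuals is within a factor $2+o(1)$ of the best deterministic local algorithm.

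**Corollary 5.2.** *Let $0\le\varepsilon<1$. Suppose that a deterministic algorithm solves every instance in $\mathcal Z(n,\mu)$ with at most $\varepsilon n\mu$ superfluous reads.*

(i) *Its worst-case cost is at least $\Phi-\frac54\sqrt\varepsilon\,n\mu^2$.*

(ii) *If $\varepsilon$ is fixed, $\mu\to\infty$ and $\mu=o(n)$, its worst-case cost is at least $\bigl(\frac14(1-\sqrt\varepsilon)^3-o(1)\bigr)n\mu^2$.*

*Proof.* The algorithm is $(K,k)$-local for $k=\lfloor\sqrt\varepsilon\mu\rfloor$ and $K=\lfloor\sqrt\varepsilon n\rfloor$. Part (i) follows from the right side of (5.1). Part (ii) follows from the left side, because

$$n-t-k-K\ge(1-\sqrt\varepsilon)n-2\mu,\qquad \sum_{k<t<\mu}(t-k)\sim\frac{(1-\sqrt\varepsilon)^2\mu^2}{2},\qquad\sum_{t<\mu}kt\le\mu^3 .\qquad∎$$

If columns have to be fetched or generated whole, no locality assumption is needed for small $\mu$.

**Corollary 5.3.** *Add a charge of $n$ to the cost for each column from which an off-diagonal entry is read. If $\mu\to\infty$ and $\mu^2=o(n)$, then the optimal worst-case total over all deterministic algorithms that solve $\mathcal Z(n,\mu)$ is $(1/4+o(1))n\mu^2$.*

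*Proof.* Algorithm 3.1 incurs an additional charge of at most $n\mu$. Conversely, an algorithm whose total is always at most $n\mu^2$ is $(\mu^2,0)$-local. By (5.1), its worst-case cost is at least $\Phi-\mu^4/4$. ∎

**Remark 5.4.** These bounds also hold for deterministic algorithms that report only the support of $x^*$, as a label of the leaf. In Lemma 4.6, correctness was used only to show that $R_{m-1}\ne R_m$. For such algorithms this follows from $S_{m-1}\ne S_m$.

### 5.2 Randomized algorithms

The random variable $X$ of (3.2), which bounded the cost of Algorithm 3.1 from above, also gives a lower bound. The proof uses Yao's averaging argument [23].

**Theorem 5.5.** *Let $1\le\mu\le n$ and $c\ge0$. For every randomized $(K,0)$-local algorithm there is an instance in $\mathcal Z(n,\mu)$ on which*

$$\Pr[\text{the algorithm solves the instance at cost at most }c]\ \le\ \Pr[X\le c]+\frac{K(\mu-1)}{n-\mu+1}.$$

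*Proof.* Take $k=0$, so that $Y_t=\emptyset$ and $U_t=S_t^c$. For $t=1,\dots,\mu-1$, choose $p_{t+1}$ uniformly from $U_t$.

Fix one tree of the algorithm. The run $R_t$ and the order on $U_t$ are determined by $p_1,\dots,p_t$. Given these indices, $\rho_t$ is uniform on $[n-t]$, and (4.5) fails with probability at most $K/(n-t)$. Since $\rho_1,\dots,\rho_{t-1}$ are also determined by $p_1,\dots,p_t$, the variables $\rho_t$ are independent. Thus $\frac12\sum_{t<\mu}t\rho_t$ is distributed as $X$.

By Lemma 4.6, if the tree solves $\mathcal I_\mu$ at cost at most $c$, then either (4.5) fails for some $t$, or this sum is at most $c$. So the stated bound holds for each tree when the probability is taken over $p_2,\dots,p_\mu$. Averaging over the trees yields one sequence of indices for which it holds when the probability is taken over the trees. Apply Remark 4.2 to the corresponding instance and to all the trees at once. ∎

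**Corollary 5.6.** *Fix $0<\delta<1$, and let $\mu\to\infty$ with $\mu\le n$ and $K\mu=o(n)$.*

(i) *On every instance in $\mathcal Z(n,\mu)$, the randomized version of Algorithm 3.1 is always correct and has cost at most $(1+\delta)\Phi/2$ with probability $1-o(1)$.*

(ii) *For every randomized $(K,0)$-local algorithm, some instance in $\mathcal Z(n,\mu)$ is solved at cost at most $(1-\delta)\Phi/2$ with probability only $o(1)$.*

*Proof.* We have $\Phi\ge n\mu(\mu-1)/12$. By (3.2) and Chebyshev's inequality, $X/\Phi\to1/2$ in probability. Part (i) follows from Theorem 3.2. The last term in Theorem 5.5 vanishes if $K=0$. If $K\ge1$, it is at most $K\mu/(n-K\mu)=o(1)$. This proves (ii). ∎

## 6 Conclusions

A deterministic algorithm that finds the sparsest solution of a Z-matrix LCP from the columns of its support needs asymptotically $n\mu^2/4-\mu^3/6$ multiplications, divisions and comparisons, and a randomized one needs half as many. Both amounts suffice. Once the support is known, $x^*$ can be computed and checked for feasibility in $O(n\mu+\mu^{2.81})$ operations. The dominant cost thus lies in discovering the support.

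The lower bounds have three limits. First, they concern exact arithmetic. The hard instances depend on the algorithm and are nearly degenerate, and we give no bound on the length of their entries, so nothing follows for approximate solutions or for data of bounded length. Second, the instances are nonsymmetric. By Theorem 3.3 this is unavoidable for $\mu\ge n^{0.92}$. Third, the bounds restrict, or charge for, access to the other columns. We do not know whether $\Omega(n\mu^2)$ remains valid for small $\mu$ when arbitrary entries can be read at unit cost.

Effective versions of transcendence arguments are known for the evaluation of linear forms [15]. It would be of interest to adapt them to obtain explicit hard instances for the present problem.

## References

[1] M. Ben-Or, Lower bounds for algebraic computation trees, in: *Proc. 15th ACM Symposium on Theory of Computing*, 1983, pp. 80–86.

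[2] P. Bürgisser, M. Clausen and M.A. Shokrollahi, *Algebraic Complexity Theory*, Springer, Berlin, 1997.

[3] P. Bürgisser, T. Lickteig and M. Shub, Test complexity of generic polynomials, *J. Complexity* 8 (1992) 203–215; see also [4].

[4] P. Bürgisser, M. Karpinski and T. Lickteig, On randomized algebraic test complexity, Technical report, 1992.

[5] R. Chandrasekaran, A special case of the complementary pivot problem, *Opsearch* 7 (1970) 263–268.

[6] X. Chen, Deterministic verification and computation of real matrix products have the same arithmetic exponent, arXiv:2611.34814, 2026.

[7] R. Clifford, A. Grønlund and K.G. Larsen, New unconditional hardness results for dynamic and online problems, arXiv:1504.01836, 2015.

[8] R.W. Cottle, J.-S. Pang and R.E. Stone, *The Linear Complementarity Problem*, Academic Press, Boston, 1992.

[9] G. Cui, Z. Wei and M. Yang, Revisiting local push: faster algorithms and optimal query complexity for PageRank and effective resistance, arXiv:2609.12076, 2026.

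[10] M. Dereziński, E.N. Epperly and R.A. Meyer, The matrix-vector complexity of $Ax=b$, arXiv:2602.04842, 2026.

[11] J. Erickson, Lower bounds for linear satisfiability problems, *Chicago J. Theoret. Comput. Sci.* 1999, Article 8.

[12] G.S. Frandsen, J.P. Hansen and P.B. Miltersen, Lower bounds for dynamic algebraic problems, *Inform. and Comput.* 171 (2001) 333–349.

[13] N. Gast, B. Gaujal and K. Khun, Testing indexability and computing Whittle and Gittins index in subcubic time, arXiv:2203.05207, 2022.

[14] D. Grigoriev, M. Karpinski, F. Meyer auf der Heide and R. Smolensky, A lower bound for randomized algebraic decision trees, *Comput. Complexity* 6 (1996/97) 357–375.

[15] M. Kaminski and I.E. Shparlinski, Sets of linear forms which are hard to compute, in: *Proc. MFCS 2021*, LIPIcs, Article 66.

[16] Y.-F. Li, Z.-H. Huang and N. Dai, Two methods for finding a sparse solution of the linear complementarity problem with Z-matrix, *Pac. J. Optim.* 19 (2023) 119–139.

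[17] D. Martínez-Rubio, E. Wirth and S. Pokutta, Accelerated and sparse algorithms for approximate personalized PageRank and beyond, arXiv:2303.12875, 2023.

[18] T.S. Motzkin, Evaluation of polynomials and evaluation of rational functions, *Bull. Amer. Math. Soc.* 61 (1955) 163.

[19] M.O. Rabin, Proving simultaneous positivity of linear forms, *J. Comput. System Sci.* 6 (1972) 639–650.

[20] V. Strassen, Gaussian elimination is not optimal, *Numer. Math.* 13 (1969) 354–356.

[21] S. Winograd, A new algorithm for inner product, *IEEE Trans. Comput.* C-17 (1968) 693–694.

[22] S. Winograd, On the number of multiplications necessary to compute certain functions, *Comm. Pure Appl. Math.* 23 (1970) 165–179.

[23] A.C. Yao, Probabilistic computations: toward a unified measure of complexity, in: *Proc. 18th IEEE Symposium on Foundations of Computer Science*, 1977, pp. 222–227.
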